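# Blind Identification of Graph Filters from One Output at the Additive Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network process started by $S$ sources and run through a graph filter of length $L$ has about $S+L$ unknowns. The known guarantee for identifying both from one output requires the number of nodes $N$ to exceed the product $SL$, and it replaces the graph Fourier basis by a randomly resampled one. We prove that the sum suffices, on the graph itself. For a fixed undirected graph satisfying three spectral conditions, and any filter with positive frequency response, one linear program finds the exact support of a Bernoulli–Gaussian input. A least-squares iteration then converges quadratically to the input and the filter. On cycles, hypercubes and random regular graphs, $S$ and $L$ may both be $N/\operatorname{polylog}N$, which is optimal up to the logarithmic factor. The filter may be arbitrarily ill conditioned. For a response with $m$ sign changes, and under one more condition on the graph, we obtain list recovery at the rate $L+S(m+1)$.

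## I. Introduction

Diffusion on a network is commonly modeled as $y=h(\mathbf S)x$. Here $\mathbf S$ is a known graph-shift operator, $h$ is a polynomial with $L$ coefficients, and $x$ is supported on about $S$ of the $N$ nodes. Segarra, Mateos, Marques and Ribeiro [1] posed the problem of recovering both $h$ and $x$ from $y$. They lifted it to a convex program and proved a recovery theorem.

That theorem leaves two gaps. It assumes that the rows of the graph Fourier matrix are resampled independently, so it does not describe filtering on a given graph. Its hypothesis also forces $N\gtrsim SL$, whereas counting unknowns only requires $N\ge S+L-1$. This paper asks whether an efficient method can approach the counting bound on a given graph.

**Contributions.** Theorem 1 answers yes for every filter with positive frequency response, and more generally whenever the sign of the response is known at most frequencies. Only the input is random. Theorem 2 treats unknown signs. It pays a product of $S$ with the number of sign changes, rather than with the filter length.

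The method does not lift. A polynomial of degree $L\ll N$ is nearly constant on most short runs of consecutive eigenvalues, however large its dynamic range. On those runs its reciprocal lies very close to a known linear space. The remaining runs are unknown and are treated as outliers. The main difficulty is that they may form whole frequency bands, in which sparse vectors can be concentrated. We overcome it with a null space inequality for random supports that holds for all small sets of deleted frequencies at once (Lemma 5).

**Envisioned applications.** Positive responses are typical of diffusion. Examples include the epidemic model $\prod_t(I-\upsilon_t\mathbf S)$ of [1] with step sizes $|\upsilon_t|<1/\|\mathbf S\|$. They also include every polynomial with positive coefficients in a positive semidefinite shift. The condition numbers of these filters can be exponential in $L$.

**Relation to prior work.** Lifting was introduced for blind deconvolution in [2] and adapted to sparse signals in [3]. The product scaling of such relaxations is studied in [4].

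Solving for the inverse filter by linear programming appears in [5], and on graphs in [6], [7]. The guarantee of Ye and Mateos [7] holds on a fixed graph. It needs at least order $(N/S)^3$ outputs and an inverse response close to a reference vector.

For one output in the time domain, additive rates were obtained in [8] for random dictionaries under further conditions on the signals. Short incoherent kernels are treated in [9]. Sun and Donoho [10] need a signal length nearly linear in the length of the *inverse* filter, given an initial approximation to it. To our knowledge, no published result attains the additive rate for the problem of [1].

We also use the classical idea of discarding spectral magnitudes [11], and an $\ell_1$ loss for corrupted measurements [12]. The proof draws on restricted isometry and decoupling estimates [13]–[15] and on the Gaussian Brascamp–Lieb inequality [16].

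**Paper outline and notation.** Section II gives the model and Section III the algorithm. Section IV states the guarantees, Section V gives examples of admissible graphs, and Section VI concludes. The theorems are proved in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\circ$ is the entrywise product. Powers and quotients of vectors are entrywise. The vector $z_X$ agrees with $z$ on $X$ and vanishes elsewhere. The letter $C$ denotes absolute constants that may change from line to line.

## II. Graph Signals and Graph Filters

**Graph-shift operator.** The graph is undirected and $\mathbf S$ is real symmetric. Fix a decomposition $\mathbf S=V\operatorname{diag}(\lambda)V^T$ with $V$ orthogonal and $\lambda_1\le\dots\le\lambda_N$. The indices of the eigenvalues are called *frequencies*.

**Frequency domain representation.** For a signal $z$ put $\hat z=V^Tz$. For a real polynomial $h$ of degree less than $L$ put $\hat h_k=h(\lambda_k)$. Then $y=h(\mathbf S)x$ reads
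$$\hat y=\hat h\circ\hat x .$$
The filter is *invertible* if every $\hat h_k\ne0$, and *positive* if every $\hat h_k>0$. Its number of *sign changes* is the number of $k$ with $\hat h_k\hat h_{k+1}<0$.

**Sparse inputs.** We use the Bernoulli–Gaussian model, as in [7]. Each node belongs to the source set $\Omega$ independently with probability $\theta=S/N$. The entries of $x$ on $\Omega$ are independent standard normal variables, and the other entries are zero.

## III. Blind Identification of Graph Filters

The algorithm receives $y$, the decomposition of $\mathbf S$, and the numbers $S$ and $L$. It also receives an integer $Q\ge\log N$ that bounds the graph parameters of Section IV, and a sign vector $\sigma\in\{\pm1\}^N$. For positive filters, $\sigma=\mathbf 1$. Set
$$\epsilon=Q^{-130},\qquad \zeta=Q^2\epsilon,\qquad \tau=\epsilon^{-4}\sqrt\theta .$$

Split the frequencies into consecutive *cells* of size $n=\epsilon^{-3}$, and also into consecutive *blocks* of size $\epsilon^{-7}$. In each partition the last part absorbs the remainder. Every block is then a union of cells.

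### A. Locating the Strong Sources

Normalize the output on each cell $c$ and transform back:
$$u_c=\sqrt{\theta|c|}\;\hat y_c/\|\hat y_c\|,\qquad \tilde x=V(\sigma\circ u).\tag{1}$$
Let $T=\{i:|\tilde x_i|>\zeta\}$ and $a=\operatorname{sign}(\tilde x)_T$.

### B. Convex Relaxation

Let $\mathcal G$ be the space of vectors $g$ such that, on each block, $g_k$ is a polynomial in $\lambda_k$ of degree at most $200Q$. Solve the linear program
$$\min_{z\in\mathbb R^N,\ g\in\mathcal G}\ \|z_{T^c}\|_1+\tau\|\hat z-g\circ\hat y\|_1\quad\text{s. to }\ a^Tz=1.\tag{2}$$
From a minimizer $z$, put $\tilde\Omega=\{i:|z_i|>N^{-5}\}$ and $x^{(0)}=z_{\tilde\Omega}$.

### C. Refinement by Least Squares

Let $(x^{(t+1)},h^{(t+1)})$ solve
$$\min_{z,q}\ \big\|\hat z+\hat q\circ(\hat x^{(t)})^2/\hat y-2\hat x^{(t)}\big\|\quad\text{s. to }\ a^Tz=1,\ \operatorname{supp}z\subseteq\tilde\Omega,\tag{3}$$
where $q$ ranges over real polynomials of degree less than $L$. This is a Gauss–Newton step. Problems (2) and (3) have $O(N)$ variables and constraints.

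## IV. Exact Recovery

### A. Assumptions and Scope of the Analysis

Let $W=V\circ V$, a doubly stochastic matrix. We make three deterministic assumptions.

**(as1)** $V_{ik}^2\le Q/N$ for all $i,k$.

**(as2)** $\|Wf\|^2\le(1-1/Q)\|f\|^2$ whenever $\mathbf 1^Tf=0$.

**(as3)** Every interval of length $e^{-Q}(\lambda_N-\lambda_1)$ contains at most $Q$ distinct eigenvalues.

Assumption (as1) bounds the coherence $\rho_{\mathbf U}(1)$ of [1]. Assumption (as2) bounds the graph parameter used in [7]; Lemma 1 relates it to connectivity. Assumption (as3) permits repeated eigenvalues and exponentially small gaps.

The analysis is noiseless and asymptotic. The proof gives the exponent $C_0=4550$ below, which we have not optimized. The theorems therefore establish a scaling law, and the parameters of Section III are not tuned for practical graph sizes.

### B. Main Results

**Theorem 1.** *There are absolute constants $C_0,N_0$ such that the following holds for $N\ge N_0$. Assume (as1)–(as3) and*
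$$Q^{C_0}\le S\le N/Q^{C_0},\qquad L\le N/Q^{C_0}.\tag{4}$$
*Fix an invertible filter $h$ of degree less than $L$. Fix a vector $\sigma$ that differs from $\operatorname{sign}\hat h$, or from $-\operatorname{sign}\hat h$, in at most $N/Q^{C_0}$ entries.*

*With probability at least $1-1/N$ over $x$, every choice of minimizers in (2) and (3) gives $\tilde\Omega=\Omega$ and, for some scalar $\kappa\ne0$ and all $t\ge1$,*
$$\|\kappa x^{(t)}-x\|+\max_k\left|\frac{h^{(t)}(\lambda_k)}{\kappa\,h(\lambda_k)}-1\right|\le N^{-2^t}.\tag{5}$$
*In particular, this holds for every positive filter with $\sigma=\mathbf 1$.*

*Proof:* See Appendix A.

The scalar $\kappa$ is the unavoidable scaling ambiguity. The upper bounds in (4) are optimal up to the factor $Q^{C_0}$: even with $\Omega$ known, the pairs $(x,h)$ with $h$ positive form a family of dimension $|\Omega|+L-1$ modulo scale.

Unknown signs can be searched for when each node sees most of the spectrum.

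**(as4)** For each node $i$, the blocks $B$ with $\sum_{k\in B}V_{ik}^2<|B|/(QN)$ contain at most $\epsilon^3N$ frequencies in total.

Split the frequencies into consecutive *bands* of size $\epsilon^{-10}\lceil S\rceil$, the last absorbing the remainder. For each node $i$, let $\sigma^{(i)}$ equal $\operatorname{sign}((Vu_K)_i)$ on each band $K$, with ties broken arbitrarily.

**Theorem 2.** *Assume (as1)–(as4), (4) and $N\ge N_0$. Fix an invertible filter of degree less than $L$ with $m$ sign changes, where $Sm\le N/Q^{C_0}$. With probability at least $1-1/Q$, there is a node $i$ such that the run with $\sigma=\sigma^{(i)}$ gives $\tilde\Omega=\Omega$ and (5).*

*Proof:* See Appendix B.

This is a list guarantee: the true pair is the limit of one of $N$ runs. Since $m<L$, it covers every invertible filter at the product rate $SL$. It gives the additive rate when $m$ is polynomial in $Q$.

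The next lemma is a convenient way to verify (as2).

**Lemma 1.** *Let $M=V\operatorname{diag}(\mu)V^T$ with $\Delta=\max\mu-\min\mu>0$. Let $\ell_2$ be the second smallest eigenvalue of the graph Laplacian with edge weights $M_{ij}^2$. Then $\|Wf\|^2\le(1-2\ell_2/\Delta^2)\|f\|^2$ for $f\perp\mathbf 1$.*

*Proof:* Let $\phi\perp\mathbf 1$ and $D=\operatorname{diag}(\phi)$. The diagonal of $V^TDV$ is $W^T\phi$, so
$$2\ell_2\|\phi\|^2\le\|MD-DM\|_F^2=\sum_{k,l}(\mu_k-\mu_l)^2(V^TDV)_{kl}^2\le\Delta^2\big(\|\phi\|^2-\|W^T\phi\|^2\big).$$
Both $W$ and $W^T$ preserve $\mathbf 1^\perp$, and they have the same norm there. ∎

## V. Examples of Admissible Graphs

In this section $\mathbf S$ is the adjacency matrix.

**Cycles and hypercubes.** With the real Fourier and Walsh bases, (as1)–(as4) hold with $Q=O(\log N)$. For (as2), the cycle has $\|W\|_F^2\le3/2+o(1)$ and the hypercube has $W=\mathbf 1\mathbf 1^T/N$.

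**Random regular graphs.** Fix the degree $d\ge3$. With probability tending to one, the diagonal resolvent entries are bounded at distance $\eta=(\log N)^{O(1)}/N$ from the real axis [17]. Taking imaginary parts gives $V_{ik}^2=O(\eta)$, and $O(N\eta)$ eigenvalues in any interval of length $\eta$. Lemma 1 with $M=\mathbf S$ and the spectral gap [18] give (as2). Hence (as1)–(as3) hold with $Q=(\log N)^{O(1)}$.

**Erdős–Rényi graphs.** Let $N^{-1+c}\le p\le1/2$ for a fixed $c>0$. Theorems 2.9 and 2.16 of [19] give (as1) and (as3) in the same way, with $Q=N^{o(1)}$. They also show that the top eigenvector $v$ has entries $(1+o(1))/\sqrt N$.

Apply Lemma 1 to $M=\mathbf S-\lambda_Nvv^T$. Its entries on edges exceed $1/3$, so $\ell_2\ge(1-o(1))Np/9$, while $\Delta^2=O(Np)$. Thus Theorem 1 allows both $S$ and $L$ to be $N^{1-o(1)}$ on these graphs.

## VI. Conclusions

One output of a positive graph filter determines the filter and its random sparse input efficiently, at nearly the rate given by counting unknowns. The magnitude of the response can be arbitrary, and only its sign has to be supplied or searched for.

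We have not shown that the term $Sm$ in Theorem 2 is necessary. Recovering many unknown signs resembles finding a planted sparse vector in a subspace, which is believed to have a computational threshold [20]. That question remains open, as do the cases of directed graphs and noisy outputs.

## Appendix A: Proof of Theorem 1

**Preliminary definitions and notations.** We take $N_0$, and hence $Q$, large enough to absorb absolute constants. We use only that
$$\epsilon^{-24}\le S\le\epsilon^{24}N,\qquad L\le\epsilon^{24}N,$$
and that $\sigma$ has at most $\epsilon^{24}N$ errors. Negating $\sigma$ negates all iterates, so we may measure these errors against $\operatorname{sign}\hat h$.

Put $\alpha=Q^{-36}$. "With high probability" (w.h.p.) means with failure probability $O(N^{-2})$. Write $V_{\Omega,X}$ for a submatrix of $V$, and $v_{i,X}$ for the part of row $i$ indexed by $X$. Let $P_X=V\operatorname{diag}(\mathbf 1_X)V^T$.

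Besides standard scalar and Gaussian concentration and the matrix Chernoff bound [21], we use two published results.

**Theorem 3** ([13]; [14, Th. 12.31]). *Assume (as1) and draw $m\ge CQs\log^4N$ rows of $V$ independently and uniformly. With probability at least $1-N^{-\log^3N}$, every submatrix of the sample with at most $s$ columns has squared norm at most $3m/(2N)$.*

**Theorem 4** ([16, Th. 1]). *Let $(X_1,\dots,X_m)$ be a centered Gaussian vector, split into subvectors, with covariance $\Sigma\preceq p\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{mm})$. Then $\mathbb E\prod_jF_j(X_j)\le\prod_j(\mathbb EF_j(X_j)^p)^{1/p}$ for all nonnegative measurable $F_j$.*

A vector $f$ is *flat* on a cell $c$ if there is a real $\phi_c$ with $|f_k-\phi_c|\le\epsilon|\phi_c|$ for all $k\in c$. The next lemma, in the spirit of Cartan's lemma, supplies flatness.

**Lemma 2.** *Consider disjoint runs of consecutive frequencies. For each run, let $I$ be the interval spanned by its eigenvalues. For any $z_1,\dots,z_t\in\mathbb C$ and $0<\beta\le1$, all but $CtQ/\beta$ of the runs satisfy*
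$$\sum_j|I|/\operatorname{dist}(z_j,I)<\beta,\tag{6}$$
*where the sum is read as zero if $|I|=0$.*

*Proof:* We may assume $\lambda_N-\lambda_1=1$. By Markov's inequality it suffices to prove $\sum_I\min\{1,|I|/\operatorname{dist}(z,I)\}\le CQ$ for one point $z$. Projecting $z$ onto $[\lambda_1,\lambda_N]$ only increases the sum.

By (as3), at most $Q+1$ nondegenerate intervals come within $e^{-Q}/2$ of $z$. Each other interval contributes at most $2\int_Id\lambda/|\lambda-z|$. These contributions total at most $4\log(2e^Q)$. ∎

Suppose the zeros and poles of a real rational function satisfy (6) on a cell with $\beta=\epsilon/4$, and no pole is an eigenvalue. Integrating the logarithmic derivative shows that the function is flat there, even with $\epsilon/2$ in place of $\epsilon$. The zero function is also flat.

**Lemma 3.** *The following hold w.h.p.*

- *(a) $|\Omega|\le2S$ and $3S/4\le\|x\|_1\le S$. At most $4\zeta S$ sources have $|x_i|\le2\zeta$, and at least $S/4$ have $|x_i|\ge1$.*
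- *(b) For every block $B$, the eigenvalues of $V_{\Omega,B}^TV_{\Omega,B}$ lie in $\theta(1\pm\epsilon^4)$.*
- *(c) $\|V_{\Omega,X}\|^2\le Q^7\beta$ whenever $\beta\ge\theta$ and $|X|\le\beta N$.*
- *(d) $\|\hat x_c\|\in(1\pm\epsilon)\sqrt{\theta|c|}$ for every cell $c$.*
- *(e) $|x_i|\ge N^{-3}$ on $\Omega$, and $|\hat x_k|\ge N^{-4}$ for all $k$.*

*Parts (a)–(d) fail with probability at most $N^{-20}$. For (d), this also holds conditionally on any $\Omega$ satisfying (b).*

*Proof:* Part (a) is scalar concentration. By Bernstein's inequality and (as1), every entry of $V^T\operatorname{diag}(\mathbf 1_\Omega)V-\theta I$ has magnitude at most $C\theta Q/\sqrt S$. Summing over a row of a block gives (b).

Given $\Omega$, the matrix in (b) is the covariance of the Gaussian vector $\hat x_B$. This gives (d), since $\sqrt{Q/n}\ll\epsilon$. Gaussian density bounds give (e).

For (c), realize $\Omega$ as the set of values of a Poisson number of uniform samples, with mean $-N\log(1-\theta)$. Except with probability $e^{-S/C}$, there are at most $2\lceil S\rceil$ samples. Theorem 3 then gives $\|V_{\Omega,X}\|^2\le4\theta$ for $|X|\le S/Q^6$. Splitting a general $X$ into such sets gives the bound $4\theta+8Q^6\beta\le Q^7\beta$. ∎

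When $S\ll N$, the coefficients $\hat x_k$ are strongly dependent. Sums of functions of separate cells nevertheless concentrate.

**Lemma 4.** *Condition on an $\Omega$ satisfying Lemma 3(b). Let $c$ range over a fixed family of cells, or a fixed family of blocks, with union $X$. Let $\psi_c$ be an odd measurable function of $\hat x_c$ with $\mathbb P(|\psi_c|>r_c)\le N^{-10}$. With probability at least $1-N^{-8}$,*
$$\Big|\sum_c\psi_c\Big|\le C\|V_{\Omega,X}\|\Big(\frac Q\theta\sum_cr_c^2\Big)^{1/2}.$$

*Proof:* Replace $\psi_c$ by $\psi_c\mathbf 1\{|\psi_c|\le r_c\}$, which is bounded and has mean zero. Theorem 4 applies with $p=2\|V_{\Omega,X}\|^2/\theta$. Together with Hoeffding's lemma it gives
$$\mathbb E\exp\Big(t\sum_c\psi_c\Big)\le\exp\Big(\tfrac12pt^2\sum_c r_c^2\Big).$$
Chernoff's bound finishes the proof. ∎

**Optimality condition.** Call $a$ an *anchor* if $a=\operatorname{sign}(x)_T$ for a set $T\subseteq\Omega$ containing every $i$ with $|x_i|>2\zeta$. Write $A=\Omega\setminus T$. By Lemma 3(a), $|A|\le4\zeta S$ and $S/2\le a^Tx\le S$.

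Both (2) and (3) will be analyzed through the following inequality.

**Proposition 1.** *W.h.p., the following holds for all anchors $a$, all unions of cells $X_0$ with $|X_0|\le\epsilon^2N$, all $f$ flat on every cell outside $X_0$, and all $d$ with $a^Td=0$:*
$$\alpha\|d\|_1\le\|d_{\Omega^c}\|_1-\|d_A\|_1+\tau\|(\hat d-f\circ\hat x)_{X_0^c}\|_1.\tag{7}$$

Its proof needs three lemmas and a rounding device. For an integer $s\ge1$, let $\mathcal N_s$ be the set of vectors in $(\mathbb Z/s)^N$ with $\ell_1$ norm at most one. Then $|\mathcal N_s|\le(2N+1)^s\le e^{2sQ}$. If $\|d\|_1=1$, rounding toward zero gives
$$d=\omega+t,\qquad\omega\in\mathcal N_s,\qquad|t_i|\le\min\{|d_i|,1/s\},\qquad\|t\|\le s^{-1/2}.\tag{8}$$

The first lemma says that a vector with substantial $\ell_1$ mass on $\Omega$ cannot be concentrated on few frequencies.

**Lemma 5.** *W.h.p., for all $d\in\mathbb R^N$, all $\Gamma\subseteq\Omega$ and all $X$ with $|X|\le2\epsilon N$,*
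$$\|d_\Gamma\|_1\le\alpha\|d\|_1+C\sqrt{Q|\Gamma|}\;\|\hat d_{X^c}\|.$$

*Proof:* Fix a unit vector $p$ and $k\ge1$. A sum of independent $[0,1]$-valued variables with mean at most $k$ exceeds $3k$ with probability at most $e^{-k}$. Apply this to the number of $i\in\Omega$ with $p_i^2>\theta/k$. Apply it also to the sum of $kp_i^2/\theta$ over the other $i\in\Omega$. With probability at least $1-2e^{-k}$, there is therefore a set $J$ with
$$|J|\le3k,\qquad\|p_{\Omega\setminus J}\|\le\sqrt{3\theta}\,\|p\|.\tag{9}$$

For $\omega\in\mathcal N_s$, obtain $\omega^\flat$ by deleting the $\lfloor2\epsilon N\rfloor$ Fourier coefficients of $\omega$ of largest magnitude. By a union bound, w.h.p. (9) holds with $p=\omega^\flat$ and $k=10sQ$, for all $s$ and all $\omega\in\mathcal N_s$.

Now let $\|d\|_1=1$ and $\nu=\|\hat d_{X^c}\|$. For any $s$, write $d=\omega+t$ as in (8). Then
$$\|\omega^\flat\|\le\|\hat\omega_{X^c}\|\le\|t\|+\nu .$$
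Let $Y$ be the union of $X$ and the deleted frequencies, so $|Y|\le4\epsilon N$. The transform of $t+\omega^\flat$ equals $\hat d$ outside $Y$, and it has norm at most $2\|t\|+\nu$ on $Y$. Put $\beta=(4Q^7\epsilon)^{1/2}$. Lemma 3(c) and (9) give
$$\|t_{\Omega\setminus J}\|\le\nu+\beta(2\|t\|+\nu)+\sqrt{3\theta}\,(\|t\|+\nu)\le2\nu+3\beta/\sqrt s.\tag{10}$$

Take $s=1,2,4,\dots$ and $r=Q^{39}s$, for as long as $r\le N^2$. There are at most $3Q$ such values. Let
$$\Gamma_s=\{i\in\Gamma:\ 1/(2r)<|d_i|\le1/r\}.$$
Then $|\Gamma_s|\le2r$, and $t=d$ on $\Gamma_s$. Treating $J$ separately and using (10),
$$\|d_{\Gamma_s}\|_1\le30Q^{-38}+3\beta\sqrt{2Q^{39}}+2\nu\sqrt{|\Gamma_s|}\le CQ^{-38}+2\nu\sqrt{|\Gamma_s|}.$$

The entries below these levels contribute at most $1/N$. Those above them form a set $\Gamma_0$ of size at most $Q^{39}$. By (as1), $\|P_Xd\|_\infty\le2\epsilon Q$, so $\|d_{\Gamma_0}\|_1\le2\epsilon Q^{40}+\nu\sqrt{|\Gamma_0|}$. Sum these bounds and apply Cauchy–Schwarz. ∎

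The second lemma says that a filter which is constant on cells, but not globally constant, moves energy off the support.

**Lemma 6.** *W.h.p., for every $f$ constant on each cell, the vector $b=V(f\circ\hat x)$ satisfies $\|b-\kappa x\|\le Q\|b_{\Omega^c}\|$ for some scalar $\kappa$.*

*Proof:* Subtracting the mean of $f$ changes $b$ by a multiple of $x$ and leaves $b_{\Omega^c}$ unchanged. So assume $f\perp\mathbf 1$. Write
$$F=V\operatorname{diag}(f)V^T=\operatorname{diag}(Wf)+O,$$
where $O$ has zero diagonal.

By Bernstein's inequality, w.h.p. the entries of $W^T\operatorname{diag}(x_i^2-\theta)W$ have magnitude at most $C(Q/N)^2\sqrt{SQ}$. The norm of this matrix is then at most $\epsilon\theta$. By (as2),
$$\|(Wf)\circ x\|^2\le(1-1/Q+\epsilon)\,\theta\|f\|^2.\tag{11}$$

For the off-diagonal part, let $I$ be a uniformly random subset of the nodes. Then
$$(Ox)_\Omega=4\,\mathbb E_I\,(Fx_{I^c})_{\Omega\cap I}.$$
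Fix $I$, and let $Z$ be the matrix with the orthogonal columns $P_cx_{I^c}$, one for each cell. Given an $\Omega$ satisfying Lemma 3(b), the transform of $x_{I^c}$ on each cell is Gaussian with covariance at most $2\theta$ times the identity.

Hence, except with probability $N^{-10}$, we have $\|Z\|^2\le C\theta n$ and $Z_{ic}^2\le CQ\theta\|v_{i,c}\|^2$ for all $i,c$. In particular, each row of $Z$ has squared norm at most $CQ\theta$.

The set $\Omega\cap I$ is independent of $Z$. By the matrix Chernoff bound, the submatrix of $Z$ with rows in $\Omega\cap I$ has squared norm at most
$$C(\theta^2n+Q^2\theta)\le C\epsilon^2\theta n,$$
except with total probability $2N^{-10}$.

By Markov's inequality, w.h.p. this bound holds for all but a fraction $N^{-5}$ of the sets $I$. For the other sets use $\|Z\|\le\|x\|\le N$. The vector of cell values of $f$ has norm at most $\|f\|/\sqrt n$. Thus, for all $f$ at once,
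$$\|(Ox)_\Omega\|\le C\epsilon\sqrt\theta\,\|f\|.\tag{12}$$

Lemma 3(d) gives $\|b\|\ge(1-\epsilon)\sqrt\theta\|f\|$. With (11) and (12), this yields $\|b_{\Omega^c}\|^2\ge\|b\|^2/(2Q)$. ∎

From now on fix $s=\lceil S/Q^{14}\rceil$. The third lemma says that no vector from a small family can align with $\hat x$ on many cells.

**Lemma 7.** *Let $\mathcal P$ be a family of at most $2e^{2sQ}$ vectors that depends only on $\Omega$. W.h.p., for every $p\in\mathcal P$, the cells violating*
$$|\langle\hat p_c,\hat x_c\rangle|\le Q^{-2}\|\hat p_c\|\,\|\hat x_c\|\tag{13}$$
*contain at most $\epsilon^2N$ frequencies.*

*Proof:* Condition on an $\Omega$ satisfying Lemma 3(b) and (c), and fix $p$. Let $e_c=\hat p_c/\|\hat p_c\|$, with $e_c=0$ if $\hat p_c=0$. Put $k=\lfloor\epsilon^2N/(2n)\rfloor$. Let $Z$ be the largest sum of $|\langle e_c,\hat x_c\rangle|$ over $k$ cells.

By Cauchy–Schwarz and Lemma 3(b), $\mathbb EZ\le\sqrt{2kS/n}$. By Lemma 3(c), $Z$ is a Lipschitz function of the Gaussian amplitudes with constant $\epsilon\sqrt{kQ^7}$. Except with probability $e^{-4sQ}$,
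$$Z\le\sqrt{2kS/n}+3\epsilon Q^4\sqrt{ks}\le5Q^{-3}\epsilon\sqrt{kS}.$$
Take a union bound over $\mathcal P$.

If the conclusion failed, at least $k$ cells would violate (13). Lemma 3(d) would then give $Z\ge\frac12Q^{-2}\epsilon\sqrt{kS}$, a contradiction. ∎

*Proof of Proposition 1:* For $\omega\in\mathcal N_s$, let $X_\omega$ be the union of the cells with
$$\|\hat\omega_c\|^2>16|c|/(\epsilon Ns),$$
and let $\omega^\sharp=P_{X_\omega^c}\omega$. Apply Lemma 7 to the family of all $\omega$ and all $(\omega^\sharp)_{\Omega^c}$. On the events of Lemmas 3 and 5–7, the rest of the argument is deterministic.

Suppose that (7) fails for some $d$ with $\|d\|_1=1$. Put $w=(\hat d-f\circ\hat x)_{X_0^c}$, so that $\tau\|w\|_1\le2$. Write $d=\omega+t$ as in (8), and let $p=(\omega^\sharp)_{\Omega^c}$.

*Step 1: $\hat d$ is small outside few cells.* Enlarge $X_0$ to $X_1$ by adding the cells where (13) fails for $\omega$ or for $p$, and the cells with $\|w_c\|_1>2|c|/(\tau\epsilon^2N)$. Then $|X_1|\le4\epsilon^2N$ and
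$$\|w_{X_1^c}\|^2\le\frac{4n}{\tau\epsilon^2N}\,\|w\|_1\le8\epsilon^3/S.$$

Define $b'$ by $\hat b'_c=\phi_c\hat x_c$ outside $X_1$ and $\hat b'=0$ on $X_1$, where $\phi_c$ is the flatness constant of $f$. Put $e=\hat d_{X_1^c}-\hat b'$. Then
$$\|e\|\le\epsilon\|b'\|+\epsilon/\sqrt s,\qquad\|\hat\omega_{X_1^c}\|\le\|b'\|+\|e\|+\|t\|.$$
Expand $\|b'\|^2=\langle b',\omega\rangle+\langle b',t\rangle-\langle\hat b',e\rangle$ and use (13). This gives
$$\|b'\|\le Q^{-2}\|\hat\omega_{X_1^c}\|+\|t\|+\|e\|.$$
These three inequalities imply
$$\|b'\|\le\frac2{\sqrt s},\qquad\|e\|\le\frac{3\epsilon}{\sqrt s},\qquad\|\hat d_{X_1^c}\|\le\frac3{\sqrt s},\qquad\|\hat\omega_{X_1^c}\|\le\frac4{\sqrt s}.\tag{14}$$

*Step 2: $d$ has little mass off $\Omega$.* Lemma 5 with $\Gamma=A$ gives $\|d_A\|_1\le\alpha+CQ^{7.5}\sqrt\zeta\le2\alpha$. Since (7) fails,
$$\|d_{\Omega^c}\|_1\le3\alpha,\qquad\|t_{\Omega^c}\|^2\le3\alpha/s.\tag{15}$$

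*Step 3: $d$ is close to a multiple of $x$ at most frequencies.* Let $X=X_1\cup X_\omega$. By (14), $|X_\omega\setminus X_1|\le\epsilon N$, so $|X|\le2\epsilon N$. Put $b=P_{X^c}b'$.

The transform of $b-\omega^\sharp-t$ equals $-e$ outside $X$ and $-\hat\omega^\sharp-\hat t$ on $X$. The definition of $X_\omega$ and the bound on $|X_1|$ give $\|\hat\omega^\sharp_X\|^2\le64\epsilon/s$. Lemma 3(c) and (15) give
$$\|\hat t_X\|\le\big(\sqrt{2Q^7\epsilon}+\sqrt{3\alpha}\big)/\sqrt s .$$
Restricting to $\Omega^c$ and using (15) again, we obtain
$$\|b_{\Omega^c}-p\|\le\Delta:=4\sqrt{\alpha/s}.$$

Let $R=\|b_{\Omega^c}\|$. By (13) for $p$,
$$R^2=\langle b,b_{\Omega^c}\rangle\le Q^{-2}\|b\|(R+\Delta)+\|b\|\Delta.$$
Since $\|b\|\le2/\sqrt s$, $\alpha^{1/4}=Q^{-9}$ and $s^{-1/2}\le Q^7/\sqrt S$, it follows that
$$R\le Q^{-2}\|b\|+\sqrt{2\|b\|\Delta}\le Q^{-2}\big(\|b\|+4/\sqrt S\big).$$
Apply Lemma 6, and use $\|b\|\le\|b-\kappa x\|+|\kappa|\sqrt{2S}$. For some $\kappa$ we get
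$$\|b-\kappa x\|\le\frac{C(1+|\kappa|S)}{Q\sqrt S}.$$

*Step 4: contradiction.* Let $d'=d-\kappa x$. Then $\|d'\|_1\le1+|\kappa|S$ and $\|\hat d'_{X^c}\|\le\|b-\kappa x\|+\|e\|$. Lemma 5 with $\Gamma=\Omega$ gives
$$\|d'_\Omega\|_1\le CQ^{-1/2}(1+|\kappa|S).$$
Since $a^Td=0$, we have $|\kappa|S/2\le|a^Td'|\le\|d'_\Omega\|_1$. Hence $|\kappa|S\le CQ^{-1/2}$ and $\|d_\Omega\|_1\le CQ^{-1/2}$. Together with (15), this contradicts $\|d\|_1=1$. ∎

**Construction of the anchor.** Call a cell *regular* if $\hat h$ is flat on it and $\sigma=\operatorname{sign}\hat h$ there. This does not depend on $x$. By Lemma 2, the other cells contain at most
$$2n\,(CLQ/\epsilon+\epsilon^{24}N)\le\epsilon^{19}N$$
frequencies.

For a node $i$, we have $\tilde x_i-x_i=\sum_c\psi_c$, where
$$\psi_c=\langle v_{i,c},\ \sigma_c\circ u_c-\hat x_c\rangle$$
is an odd function of $\hat x_c$.

On a regular cell, $\sigma_c\circ u_c=\kappa_c(\mathbf 1+\xi)\circ\hat x_c$. Here $\xi$ is deterministic with $\|\xi\|_\infty\le\epsilon$, and $|\kappa_c-1|\le3\epsilon$ by Lemma 3(d). Therefore
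$$\psi_c=(\kappa_c-1)\langle v_{i,c},(\mathbf 1+\xi)\circ\hat x_c\rangle+\langle v_{i,c},\xi\circ\hat x_c\rangle ,$$
and both inner products are Gaussian given $\Omega$. On the other cells we use Cauchy–Schwarz. Lemma 4 thus applies with
$$r_c^2=\begin{cases}C\epsilon^2Q\theta\|v_{i,c}\|^2,&c\text{ regular},\\ Cn\theta\|v_{i,c}\|^2,&\text{otherwise}.\end{cases}\tag{16}$$
By (as1), these numbers sum to at most $CQ\epsilon^2\theta$. Using $\|V_{\Omega,X}\|\le1$ and a union bound over $i$, we obtain w.h.p.
$$\|\tilde x-x\|_\infty\le CQ\epsilon\le\zeta/2.\tag{17}$$

Whenever $\|\tilde x-x\|_\infty\le\zeta$, the vector $a$ of Section III-A is an anchor. The rest of the proof holds for all anchors at once. By homogeneity, we analyze (2) and (3) with the constraint rescaled to $a^Tz=a^Tx$.

**The linear program.** Call a block *good* if the roots of $h$ satisfy (6) there with $\beta=1/2$. The union $E$ of the other blocks is deterministic. By Lemma 2, $|E|\le CQ\epsilon^{17}N$.

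Consider a good block whose interval $I$ is nondegenerate and has midpoint $\lambda_0$. On the complex disc $|\lambda-\lambda_0|\le|I|$, the product formula for $h$ gives
$$1/2\le|h(\lambda)/h(\lambda_0)|\le2 .$$
Let $g^*$ be the Taylor polynomial of $1/h$ at $\lambda_0$ of degree $200Q$. By Cauchy's estimate,
$$|g^*h-1|\le4\cdot2^{-200Q}\le N^{-100}\quad\text{on }I.$$
On a degenerate interval, take $g^*$ to be the constant $1/h$. Hence
$$r:=\|(\hat x-g^*\circ\hat y)_{E^c}\|_1\le N^{-99}.$$

On a block $B\subseteq E$, consider the convex function $\ell_B(v)=\min_{g\in\mathcal G}\|v-g_B\circ\hat y_B\|_1$. Let $\xi_B$ be its subgradient of least Euclidean norm at $\hat x_B$. Its entries lie in $[-1,1]$.

The function $\ell_B$ is even, and it does not change when $\hat x_B$ is negated. So $\xi_B$ is an odd function of $\hat x_B$. It is semialgebraic and hence measurable.

Set $\xi=0$ off $E$. Apply Lemma 4 to each coordinate of $\tau V\xi$, with $r_B=\tau|B|\sqrt{Q/N}$. We have
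$$\sum_B r_B^2/\theta\le2Q\epsilon^{-15}|E|/N\le CQ^2\epsilon^2,$$
so w.h.p.
$$\|\tau V\xi\|_\infty\le\alpha/2.\tag{18}$$

Let $(x+d,g)$ minimize (2), and put $f=(g-g^*)\circ\hat h$ off $E$. Apply Lemma 2 to the cells with $\beta=\epsilon/8$. Do so once for the roots of $h$, and once within each good block for the roots of $g-g^*$. The cells off $E$ on which $f$ is not flat then contain at most
$$Cn\frac Q\epsilon\,(L+Q\epsilon^7N)\le CQ^2\epsilon^3N$$
frequencies. Their union with $E$ is a set $X_0$ admissible in Proposition 1.

The pair consisting of $x$, with $g^*$ off $E$ and the best polynomials on $E$, is feasible. Its objective value is
$$\|x_A\|_1+\tau r+\tau\sum_{B\subseteq E}\ell_B(\hat x_B).$$
The objective value of the minimizer is at least
$$\|x_A\|_1-\|d_A\|_1+\|d_{\Omega^c}\|_1+\tau\|(\hat d-f\circ\hat x)_{X_0^c}\|_1-\tau r+\tau\sum_{B\subseteq E}\ell_B(\hat x_B)+\langle\tau V\xi,d\rangle .$$
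Comparing the two and using (7) and (18) gives $\alpha\|d\|_1\le\frac\alpha2\|d\|_1+2\tau r$. Since $4\tau/\alpha\le N$, we get $\|d\|_1\le N^{-98}$.

The solution in the original scale is $(x+d)/(a^Tx)$, with $1\le a^Tx\le N$. By Lemma 3(e), thresholding at $N^{-5}$ returns exactly $\Omega$.

**Convergence of the refinement.** In the rescaled problem let $e_t=\|x^{(t)}-x\|$, so that $e_0\le N^{-98}$. Suppose $e_t\le N^{-98}$.

The residual in (3) at the true pair $(x,h)$ is $(\hat x-\hat x^{(t)})^2/\hat x$. Its norm is at most $N^4e_t^2$ by Lemma 3(e). Subtracting it from the residual at a minimizer $(x+d,q)$ gives
$$\|\hat d-f\circ\hat x\|\le2N^4e_t^2,\qquad f=(\mathbf 1-\hat q/\hat h)\circ(\hat x^{(t)}/\hat x)^2.\tag{19}$$

The rational function $1-q/h$ is zero or has at most $2L$ zeros and poles. The entries of $\hat x^{(t)}/\hat x$ lie in $1\pm N^{-94}$. By Lemma 2, $f$ is flat outside cells containing at most $\epsilon^2N$ frequencies.

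Since $d_{\Omega^c}=0$, Proposition 1 yields $e_{t+1}\le N^6e_t^2$. Then (19) and Lemma 3(e) yield $\|\hat q/\hat h-\mathbf 1\|_\infty\le N^{11}e_t^2$.

By induction $N^6e_t\le N^{-92\cdot2^t}$, which proves (5) with $\kappa=a^Tx$. The total failure probability is $O(N^{-2})\le1/N$. ∎

## Appendix B: Proof of Theorem 2

By Appendix A, it suffices to find a node $i$ such that $V(\sigma^{(i)}\circ u)$ is within $\zeta$ of $x$ or of $-x$ in every coordinate.

Put $\rho=\epsilon^{-10}\lceil S\rceil/N$. Each band is a union of blocks and has between $\rho N$ and $2\rho N$ frequencies. The hypothesis on $m$ reads $Sm\le\epsilon^{35}N$.

Choose a deterministic $\sigma^*$ that is constant on bands and equals $\operatorname{sign}\hat h$ on each band without a sign change. It has at most $2m\rho N\le\epsilon^{24}N$ errors. So (17) holds for $\sigma^*$ w.h.p. Below, regular cells are defined with respect to $\sigma^*$.

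**Estimates on single bands.** Apply Lemma 4 to the cells of one band $K$. By Lemma 3(c), $\|V_{\Omega,K}\|^2\le2Q^7\rho$. By (as1), $\|v_{j,K}\|^2\le2Q\rho$ for every node $j$. Taking $r_c^2=\theta|c|\,\|v_{j,c}\|^2$, we get w.h.p., for all $j$ and $K$,
$$|(Vu_K)_j|\le Q^5\epsilon^{-3/2}\rho.\tag{20}$$

In all but $\epsilon^{14}/\rho$ bands, at most $\epsilon^5\rho N$ frequencies lie in irregular cells. For these bands, the choice (16) gives w.h.p., for all $j$,
$$|\sigma^*_K(Vu_K)_j-(P_Kx)_j|\le CQ^5\epsilon\rho,\tag{21}$$
where $\sigma_K^*$ denotes the value of $\sigma^*$ on $K$.

**Choice of the node.** Write $(P_Kx)_i=(P_K)_{ii}x_i+\nu_{iK}$. By independence,
$$\mathbb E\sum_{i\in\Omega}\sum_K\nu_{iK}^2=\theta^2\sum_K\sum_{i\ne j}(P_K)_{ij}^2\le\theta S.$$
With probability at least $1-\epsilon$, this sum is at most $\theta S/\epsilon$. By Lemma 3(a), some source $i$ then has $|x_i|\ge1$ and
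$$\sum_K\nu_{iK}^2\le4\theta/\epsilon\le4\epsilon^9\rho.$$

For this node, $|\nu_{iK}|\le\rho/(4Q)$ in all but $64Q^2\epsilon^9/\rho$ bands. By (as4), $(P_K)_{ii}\ge\rho/(2Q)$ in all but $2\epsilon^3/\rho$ bands. Together with (21), these bounds show that $\sigma^{(i)}=\operatorname{sign}(x_i)\,\sigma^*$ in all but $3\epsilon^3/\rho$ bands.

By (17) and (20),
$$\|\operatorname{sign}(x_i)\,V(\sigma^{(i)}\circ u)-x\|_\infty\le\zeta/2+6Q^5\epsilon^{3/2}\le\zeta.$$
The failure probability is at most $\epsilon+O(N^{-2})\le1/Q$. ∎
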